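# Limits of Latent Association Mining in Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent correlation measures association between binary variables obtained by thresholding a continuous vector at random, sample-specific levels. Its central limit theorem treats these levels as observed. We determine what is lost when they are not. We use the one-factor threshold model of Bodwin et al. (2017), with known item parameters and a known factor distribution that has compact support in $(0,\infty)$ and a positive Lipschitz density on some interval.

Latent correlation is not identified. Take $d$ variables with prevalences bounded below and a well-conditioned Gaussian latent vector. The latent correlation matrices of all latent vectors, Gaussian or not, that yield the same data distribution contain a Frobenius ball of radius of order $d^{-1/2}$. They also lie in such a ball, up to entrywise errors $O(1/d)$.

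For arbitrary prevalences, suppose that the number of ones in a sample has bounded dispersion, and let $\Lambda$ be the order of its mean. The minimax risk for one latent correlation from $n$ samples is then, up to constants, the risk from $\min(n,\Lambda)$ samples with observed thresholds. Under the moment condition of the existing central limit theorem, its statistic for a pair can be reproduced from the binary data, uniformly over null models of bounded dispersion, if and only if $n=o(\Lambda)$.

**Keywords:** latent correlation, binary observations, coherent sets, partial identification, minimax lower bounds

## 1 Introduction

Two items may appear together in market baskets only because some buyers purchase much more than others. The LAMB method of Bodwin, Chakraborty, Zhang and Nobel (2017), hereafter BCZN, addresses this with a random threshold for each buyer and item. It searches for *coherent sets*, which are groups of variables with positive average correlation conditional on the thresholds. BCZN prove a central limit theorem for this *latent correlation* when the thresholds are observed. In practice they substitute estimates, and support the substitution by showing that the estimates are consistent.

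This paper asks how far the substitution can be justified, for LAMB or for any other procedure. Like BCZN, we do not require the competing latent distributions to be normal. Under the conditions on the thresholds stated in the abstract, we obtain three results.

1. At a well-conditioned Gaussian model with prevalences bounded below, every perturbation of the latent correlation matrix with Frobenius norm at most $c/\sqrt d$ can be made without changing the distribution of the data. The radius is optimal in order. Data distributed exactly as under independence are thus compatible with any prescribed disjoint coherent sets (Theorem 1 and its corollaries).

2. Under a dispersion bound on basket size, the effective sample size for estimating one latent correlation is $\min(n,\Lambda)$, where $\Lambda$ is the order of the mean basket size. If all items have the same prevalence, of order $\alpha$, uniformly consistent estimation requires $d\alpha^2\to\infty$. The thresholds themselves can be estimated as soon as $d\alpha\to\infty$ (Theorem 2).

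3. Under the same dispersion bound and the moment condition of BCZN, their central limit theorem for a pair extends to plug-in thresholds when $n=o(\Lambda)$. Beyond this range no statistic reproduces theirs uniformly, even if the latent coordinates are pairwise independent (Theorem 3).

All three lower bounds rest on one observation. A small excess of probability for buyers of one type can be moved to buyers of a slightly different type, provided that all of their latent values move with it. The data do not change, but latent correlation weights the two types differently.

### 1.1 Related Work

**Item response theory.** Latent correlation is related to the residual correlation of Yen (1984) and the conditional covariances of Zhang and Stout (1999). Stout (1990) and Junker (1991) showed that the total score estimates the latent trait consistently under weak conditional dependence. Our threshold estimator and dispersion bound follow this work.

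**Panel data.** The thresholds are incidental parameters in the sense of Neyman and Scott (1948). With independent errors within each sample, estimating them typically produces a bias of order $1/d$ (Hahn and Newey, 2004). Identified sets for average effects can even shrink exponentially in $d$ (Chernozhukov et al., 2013; Davezies et al., 2021). The closest model we know is that of Botosaru, Loh and Muris (2026), who allow known error marginals with arbitrary dependence. They characterize identified sets for coefficients and average structural functions, and observe numerically that dependence slows their contraction. Our target is the dependence itself, and we prove matching rates.

**Non-identifiability of latent distributions.** Cui and Xu (2026) and Shirota (2026) construct indistinguishable models by perturbing an unknown latent distribution, keeping conditional independence of the responses. Here the distribution of the trait is fixed and known. We are not aware of an earlier lower bound for latent correlation in this setting. Our proofs also use the two-point method (Tsybakov, 2009) and the classical duality between moment inequalities and bounded interpolation of Fourier coefficients (Rudin, 1960).

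### 1.2 Organization

Section 2 gives a two-item example and Section 3 sets out the model. Section 4 describes the identified set, and Section 5 treats estimation and testing. Section 6 concludes. Proofs are in Appendix A.

## 2 Motivating Example

Let two items share a threshold $\theta$ that is uniform on $[0.1,0.5]$, and put $X_j=\mathbb I(Z_j\le\theta)$. Take a nonzero smooth function $\beta$ supported in $[0.1,0.3]$ with $|\beta'|\le1/2$, and take $0<\delta\le0.2$. Give $(Z_1,Z_2)$ the density
$$1+\beta'(z_1)\beta'(z_2)-\beta'(z_1-\delta)\beta'(z_2-\delta)$$
on the unit square. Both marginals are uniform, and
$$\operatorname{cov}(X_1,X_2\mid\theta)=\beta(\theta)^2-\beta(\theta-\delta)^2 .$$
This covariance has mean zero, so $(X_1,X_2)$ has the same distribution as when $Z_1$ and $Z_2$ are independent. The latent correlation, however, is
$$\frac52\int\beta(u)^2\left[\frac1{u(1-u)}-\frac1{(u+\delta)(1-u-\delta)}\right]du>0 .$$

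Additional items reveal $\theta$, and so appear to remove the ambiguity. They fail to do so if their latent values are also shifted by $\delta$ in one of the two terms. For $d$ common items, a shift of order $d^{-1/2}$ is comparable to the sampling noise in the basket size. It can then be made while keeping the density nonnegative.

## 3 Threshold model and observational equivalence

We use Definitions 3.1 and 9.1 of BCZN, written in a convenient scale.

**Definition 3.1. (Threshold Model)** Fix $\alpha_1,\dots,\alpha_d\in(0,1)$ and a distribution $\pi$ on $(0,\infty)$, and put $\theta_j(t)=1-e^{-\alpha_jt}$. Let $Z\in\mathbb R^d$ have continuous marginal distribution functions $F_j$, and let $\tau\sim\pi$ be independent of $Z$. Set
$$T_j=-\alpha_j^{-1}\log(1-F_j(Z_j)),\qquad X_j(t)=\mathbb I(T_j\le t).$$
The data are $n$ independent copies of $X=X(\tau)$. A *model* is a distribution $P$ of $T$ whose marginals are exponential with rates $\alpha_j$.

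Every model arises from some $Z$, which may be given standard normal marginals. Expectations under $P$ include the independent variable $\tau$.

**Definition 3.2. (Latent Correlation)** For $j\ne k$, let $w_{jk}=[\theta_j(1-\theta_j)\theta_k(1-\theta_k)]^{-1/2}$ and
$$G_{jk}(x,t)=w_{jk}(t)\,(x_j-\theta_j(t))(x_k-\theta_k(t)).$$
The latent correlation is
$$\psi_P(j,k)=\mathbb E\,G_{jk}(X,\tau)=\int w_{jk}(t)\big[P(T_j\le t,T_k\le t)-\theta_j(t)\theta_k(t)\big]\pi(dt).\tag{1}$$
Put $\psi(j,A)=|A|^{-1}\sum_{k\in A\setminus\{j\}}\psi(j,k)$. A set $A$ with $|A|\ge2$ is *coherent* if $\psi(j,A)>0$ exactly when $j\in A$.

**Definition 3.3. (Identified Set)** Two models are *equivalent* if they give $X$ the same distribution. The identified set $\mathcal I(P)$ consists of the arrays $(\psi_{P'}(j,k))_{j<k}$ of all models $P'$ equivalent to $P$.

Throughout, $\alpha_1,\dots,\alpha_d$ and $\pi$ are known. This only strengthens the lower bounds. We use two conditions on $\pi$.

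**Condition 1.** On some open interval, $\pi$ has a positive Lipschitz density.

**Condition 2.** The support of $\pi$ lies in an interval $[t_0,t_1]\subset(0,\infty)$.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\pi$, on $[t_0,t_1]$, and on the numbers $K$ and $\alpha_0$ when these appear.

Let $N=\sum_jX_j$ be the basket size, $m(t)=\sum_j\theta_j(t)$ its conditional mean, and $\Lambda=\sum_j\alpha_j$. Under Condition 2 we have $\mathbb EX_j\asymp\alpha_j$ and $\mathbb EN\asymp\Lambda$. We estimate $\tau$ by the minimizer $\hat\tau=\hat\tau(X)$ of $|m(t)-N|$ over $[t_0,t_1]$.

**Lemma 1.** *Under Condition 2, $\mathbb E(\hat\tau-\tau)^2\le C\Lambda^{-2}\,\mathbb E(N-m(\tau))^2$. The right side is the same for equivalent models.*

## 4 The identified set

Let $B_2$ and $B_\infty$ be the unit balls of the Euclidean and maximum norms on arrays $(M_{jk})_{j<k}$.

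**Theorem 1. (Size of the Identified Set)** *Let $\min_j\alpha_j\ge\alpha_0>0$. Let $P$ be the model of $Z\sim\mathcal N_d(0,\Sigma)$, where $\Sigma$ is a correlation matrix whose eigenvalues are at least $1/K$.*

*(i) Under Condition 1, for every $M\in c\,d^{-1/2}B_2$ there is a model $P'$ equivalent to $P$ with*
$$\psi_{P'}=\psi_P+M,\qquad \tfrac12\le dP'/dP\le\tfrac32 .$$

*(ii) Under Condition 2, if the eigenvalues of $\Sigma$ are also at most $K$, then*
$$\mathcal I(P)\subseteq\psi_P+C\big(d^{-1/2}B_2+d^{-1}B_\infty\big).$$

Part (i) applies to the Gamma priors considered by BCZN. Since the density ratio is bounded, any estimator of $\tau$ from $X$ that is consistent under $P$ remains consistent under $P'$. Part (ii) places no restriction on the competing model.

The theorem determines the ambiguity in each quantity $\psi(j,A)$, $j\notin A$, that LAMB tests.

**Corollary 1.** *Under all the assumptions of Theorem 1, for nonempty $A$ and $j\notin A$, the values of $\psi(j,A)$ among models equivalent to $P$ form an interval of length $\asymp(|A|\,d)^{-1/2}$.*

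Under independence, $(|A|\,d)^{-1/2}$ is the standard error of the BCZN estimator computed from $d$ samples with observed thresholds.

**Corollary 2.** *Assume Condition 1 and $\min_j\alpha_j\ge\alpha_0$. Let $A_1,\dots,A_r$ be disjoint sets, each with at least two elements. There is a model whose minimal coherent sets are exactly $A_1,\dots,A_r$, and under which $X$ has the same distribution as when $Z_1,\dots,Z_d$ are independent.*

The independent model has no coherent set. Thus even the existence of a coherent set cannot be decided from the distribution of the data.

## 5 Plug-in estimation of thresholds

We now allow arbitrary $\alpha_j\in(0,1)$, including the sparse case emphasized by BCZN. For $K\ge2$, let $\mathcal P_K$ be the class of models with
$$\mathbb E(N-m(\tau))^2\le K\,\mathbb EN .$$
It contains every model in which all pairs of coordinates except possibly $(Z_1,Z_2)$ are independent. Indeed, in such a model $\operatorname{var}(N\mid\tau)\le m(\tau)+\theta_1(\tau)+\theta_2(\tau)\le2m(\tau)$.

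The BCZN estimator of $\psi(1,2)$ and its plug-in version are
$$\hat\psi_n=\frac1n\sum_{i=1}^nG_{12}(\mathbf X_i,\tau_i),\qquad\tilde\psi_n=\frac1n\sum_{i=1}^nG_{12}(\mathbf X_i,\hat\tau(\mathbf X_i)),$$
where $\mathbf X_i$ is the $i$-th sample.

### 5.1 Effective sample size

**Theorem 2. (Minimax Risk)** *Assume Conditions 1 and 2, and let $\alpha_1\le\alpha_2$. Then*
$$\inf_S\ \sup_{P\in\mathcal P_K}\mathbb E\,|S-\psi_P(1,2)|\ \asymp\ \min\left\{\sqrt{\frac{\alpha_1}{\alpha_2}},\ \frac1{\sqrt{\alpha_2\min(n,\Lambda)}}\right\},$$
*where $S$ ranges over estimators based on $\mathbf X_1,\dots,\mathbf X_n$. The rate is attained by $\tilde\psi_n$ or by the constant $0$. The lower bound persists if all pairs other than $(Z_1,Z_2)$ are required to be independent. If $\tau_1,\dots,\tau_n$ are observed, the same formula holds with $n$ in place of $\min(n,\Lambda)$.*

Suppose that all $\alpha_j$ equal $\alpha$, with $1/d\ll\alpha\le d^{-1/2}$. By Lemma 1, $\hat\tau$ is consistent uniformly over $\mathcal P_K$. Yet the minimax risk for $\psi(1,2)$ is bounded away from zero for every $n$. Consistency of the thresholds therefore does not give consistency of the latent correlation.

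### 5.2 CLT with estimated thresholds

Let $d$ and the $\alpha_j$ depend on $n$. Under Condition 2, the moment condition in Theorem 1 of BCZN for the pair $(1,2)$ is equivalent to $n\alpha_1\alpha_2\to\infty$. When $Z_1$ and $Z_2$ are independent, their variance estimator then tends to one, so their statistic is asymptotically equivalent to $\sqrt n\,\hat\psi_n$.

**Theorem 3. (Range of the Plug-in CLT)** *Assume Conditions 1 and 2, and suppose that $n\alpha_1\alpha_2\to\infty$.*

*(i) Suppose that $n/\Lambda\to0$. Along any sequence of models in $\mathcal P_K$ with $Z_1$ independent of $Z_2$,*
$$\sqrt n\,\mathbb E|\tilde\psi_n-\hat\psi_n|\to0\qquad\text{and}\qquad\sqrt n\,\tilde\psi_n\xrightarrow{d}\mathcal N(0,1).$$

*(ii) Suppose that $\liminf n/\Lambda>0$. There are $h>0$ and two sequences $P_n,P_n'$ of models with pairwise independent coordinates that have the following property. If a statistic $S_n$ of the binary data satisfies $S_n-\sqrt n\,\hat\psi_n\to0$ in probability under $P_n$, then*
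$$S_n\xrightarrow{d}\mathcal N(h,1)\quad\text{under }P_n'.$$
*If $n/\Lambda\to\infty$, any $h>0$ may be prescribed.*

In part (ii), all latent correlations vanish under both sequences, and both satisfy the hypotheses of the BCZN theorem for the pair $(1,2)$. A statistic that matches theirs under the first sequence rejects too often under the second.

**Remark.** The obstruction comes from the weight $w_{jk}$ in (1). The unweighted latent covariance $\mathbb EX_jX_k-\mathbb E\,\theta_j(\tau)\theta_k(\tau)$ is identified, and a sample mean estimates it with error $O(n^{-1/2})$ for every $d$. Valid tests of independence therefore exist beyond the range of Theorem 3, but they concern a different quantity.

**Remark.** If $Z$ is assumed to be Gaussian, $\psi$ is identified, because $\mathbb EX_jX_k$ is strictly increasing in $\Sigma_{jk}$. Theorem 1 shows that the data cannot confirm this assumption.

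## 6 Conclusion

Without a parametric assumption on the latent vector, the accuracy of latent correlation mining is limited by the size of a basket as well as by the number of baskets. The simulations of BCZN have $n=101$ and $d=1000$, while their grocery data have $n=9835$ and $d=169$. Our constants are not explicit, so this comparison is only an indication that the two settings may behave differently.

We have not determined whether the term $d^{-1}B_\infty$ in Theorem 1 is needed. Our upper bounds also use Condition 2 and known $\alpha_j$.

## A Proofs and Derivations

We use the following elementary estimates. On any fixed compact subinterval of $(0,\infty)$,
$$\theta_j\asymp\alpha_j,\qquad0<\theta_j'\le\alpha_j,\qquad w_{jk}\asymp(\alpha_j\alpha_k)^{-1/2},\qquad|w_{jk}'|+|w_{jk}''|\le Cw_{jk},\tag{2}$$
and
$$(\log w_{jk})''(t)=\sum_{l\in\{j,k\}}\frac{\alpha_l^2}{8\sinh^2(\alpha_lt/2)}\ge c.\tag{3}$$

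**Proof of Lemma 1.** The number $m(\hat\tau)$ is the projection of $N$ onto $m([t_0,t_1])$, so $|m(\hat\tau)-m(\tau)|\le|N-m(\tau)|$. Also $m'\ge e^{-t_1}\Lambda$ on $[t_0,t_1]$. This gives the bound. Since $\mathbb E(N\mid\tau)=m(\tau)$, we have $\mathbb E(N-m(\tau))^2=\mathbb EN^2-\mathbb E\,m(\tau)^2$, which is determined by $\pi$ and the distribution of $X$. ∎

### A.1 A change of time

Fix two disjoint, nondegenerate compact intervals $J^-<J^+$ inside the interval of Condition 1, and call them *windows*. Consider the sign of $(\log w_{jk})'$ at the midpoint of the gap between them. By (3), either $(\log w_{jk})'\le-c$ on $J^-$ or $(\log w_{jk})'\ge c$ on $J^+$. *Assign* each pair $(j,k)$ to one window on which the corresponding inequality holds.

Let $J$ be a window and $I$ its closed middle third. Fix a smooth function $\chi$, supported in the interior of $J$, with $0\le\chi\le1$ and $\chi=1$ on $I$. Let $\Pi$ be the distribution function of $\pi$. For $0<\delta\le\delta_0$, with $\delta_0$ a small constant, define
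$$s(t)=\Pi^{-1}\big(\Pi(t)+\delta\chi(t)\big)\ \text{ for }t\in J,\qquad s(t)=t\ \text{ otherwise.}$$
On $J$ we have $s'=(\Pi'+\delta\chi')/(\Pi'\circ s)$. By Condition 1, $s$ is an increasing $C^1$ bijection of $(0,\infty)$ that maps $J$ onto itself, and
$$|s(t)-t|+|s'(t)-1|\le C\delta.\tag{4}$$
The inverse of $s$ satisfies the same bound.

On $I$ we have $\Pi\circ s=\Pi+\delta$. Hence $s$ carries the restriction of $\pi$ to $I$ onto its restriction to $s(I)$, and $s(t)-t\asymp\delta$ on $I$. By (2), for every pair assigned to $J$,
$$w_{jk}(s(t))-w_{jk}(t)\ \text{ has constant sign and size}\asymp\delta(\alpha_j\alpha_k)^{-1/2}\text{ on }I.\tag{5}$$

Call a finite signed measure $\mu$ on $(0,\infty)^d$ *local* if its one-dimensional marginals vanish and $\mu\{X(t)=x\}=0$ for all $x$ and all $t\notin I$. Let $\mu^s$ be its image when $s$ is applied to every coordinate.

**Lemma 2.** *Let $\mu$ be local and put $\nu=\mu^s-\mu$. Then*
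$$\int w_{jk}(t)\,\nu\{T_j\le t,T_k\le t\}\,\pi(dt)=\int_I\big[w_{jk}(s(t))-w_{jk}(t)\big]\,\mu\{T_j\le t,T_k\le t\}\,\pi(dt).\tag{6}$$
*If $P$ is a model and $P+\nu\ge0$, then $P+\nu$ is a model equivalent to $P$, and (6) is the change in $\psi(j,k)$.*

*Proof.* We have $\mu^s\{X(s(t))=x\}=\mu\{X(t)=x\}$, and this vanishes for $t\notin I$. For any continuous $g$, the change of variable $s$ therefore gives
$$\int g(t)\,\mu^s\{X(t)=x\}\,\pi(dt)=\int_Ig(s(t))\,\mu\{X(t)=x\}\,\pi(dt).$$
Taking $g=w_{jk}$ and summing over $x$ with $x_j=x_k=1$ proves (6). Taking $g=1$ shows that $\nu$ does not affect the distribution of $X$. The one-dimensional marginals of $\nu$ vanish, so $P+\nu$ is a model, and the last claim follows from (1). ∎

### A.2 Proof of Theorem 1(i)

The following is a standard duality argument.

**Lemma 3.** *Let $\sigma$ be uniform on $\{-1,1\}^{\mathcal S}$, and let $\mathcal E$ be an event of probability at least $1-18^{-2}$. For any array $(\omega_{jk})_{j<k}$ there is a function $f$, vanishing off $\mathcal E$, such that*
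$$|f|\le18\|\omega\|_2,\qquad\mathbb Ef=\mathbb Ef\sigma_j=0,\qquad\mathbb Ef\sigma_j\sigma_k=\omega_{jk}.$$

*Proof.* A polynomial $q(\sigma)$ of degree at most two satisfies $\|q\|_4\le3\|q\|_2$ (Bonami, 1970). Hölder's inequality gives $\|q\|_2\le9\|q\|_1$. Cauchy–Schwarz then gives $\mathbb E|q|\mathbb I_{\mathcal E}\ge\|q\|_2/9-\|q\|_2/18$.

The functional $q\mapsto\sum_{j<k}\omega_{jk}\mathbb E(q\sigma_j\sigma_k)$ therefore has norm at most $18\|\omega\|_2$ on this subspace of $L^1(\mathcal E)$. Extend it by the Hahn–Banach theorem and let $f$ represent the extension. ∎

Fix a window $J$ and put $\delta=\epsilon d^{-1/2}$, where $\epsilon$ is a small constant.

*Step 1: the cost of the shift.* Write $Z=Y+K^{-1/2}\xi$, where $Y\sim\mathcal N_d(0,\Sigma-K^{-1}\mathbf I_d)$ and $\xi$ is an independent standard normal vector. Put $\zeta_l=\Phi^{-1}\circ\theta_l$. Given $Y$, the $T_l$ are independent with densities
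$$p_l(t)=\sqrt K\,\Phi'\big(\sqrt K(\zeta_l(t)-Y_l)\big)\,\zeta_l'(t).$$
Since $\alpha_l\ge\alpha_0$, on $J$ we have $|(\log p_l)'|\le C(1+|Y_l|)$, and $p_l\ge c$ when $|Y_l|\le2$. Define
$$\ell_l(t)=\log\frac{p_l(t)}{p_l(s(t))s'(t)},\qquad L=\sum_l\ell_l(T_l).$$
By (4), $|\ell_l|\le b_l:=C\delta(1+|Y_l|)$. A change of variable shows that $\mathbb E(e^{-\ell_l(T_l)}\mid Y)=1$ and that, for every Borel set $A$,
$$\mathbb E\big[e^{-L}\,\mathbb I(s(T)\in A)\big]=P(A).\tag{7}$$
The first identity gives $0\le\mathbb E(\ell_l\mid Y)=\mathbb E(e^{-\ell_l}-1+\ell_l\mid Y)\le b_l^2e^{b_l}$. Each $Y_l$ is centered normal with variance at most one, so
$$\mathbb EL^2\le\sum_l\mathbb Eb_l^2+\mathbb E\Big(\sum_lb_l^2e^{b_l}\Big)^2\le C(d\delta^2+d^2\delta^4)\le C\epsilon^2.$$
The event $\mathcal E=\{L\le1\}$ thus has probability at least $1-C\epsilon^2$.

*Step 2: a random cube.* Let $\mathcal S=\{l:T_l\in I\}$. For $l\in\mathcal S$, let $W_l$ be the conditional distribution function of $T_l$, given $Y$ and $T_l\in I$, evaluated at $T_l$. Put $\sigma_l=\operatorname{sgn}(1/2-W_l)$ for $l\in\mathcal S$ and $\sigma_l=0$ otherwise.

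Let $\mathcal F$ be generated by $Y$, $\mathcal S$, $(T_l)_{l\notin\mathcal S}$ and $(|W_l-1/2|)_{l\in\mathcal S}$. Given $\mathcal F$, the vector $(\sigma_l)_{l\in\mathcal S}$ is uniform on a cube, and each $T_l$ is a function of $\sigma_l$ alone. Set
$$\mathcal G=\{\mathbb P(\mathcal E^c\mid\mathcal F)\le18^{-2}\}.$$
By Markov's inequality, $\mathbb P(\mathcal G^c)\le C\epsilon^2$.

Given an array $\omega$, define $f$ on $\mathcal G$ by applying Lemma 3 conditionally on $\mathcal F$, with the coefficients $(\omega_{jk})_{j,k\in\mathcal S}$. Put $f=0$ off $\mathcal G$. Only finitely many cubes and subsets of cubes occur, so $f$ can be chosen measurable. Let $\mu(A)=\mathbb E[f\,\mathbb I(T\in A)]$.

Given $\mathcal F$, a function of $T_l$ is affine in $\sigma_l$, and $X(t)$ is constant for each $t\notin I$. Hence $\mu$ is local. Moreover $|\mu|\le18\|\omega\|_2P$. Since $f$ vanishes off $\mathcal E$, (7) gives $|\mu^s|\le18e\|\omega\|_2P$.

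*Step 3: the effect on latent correlation.* Given $\mathcal F$, expand $X_j(t)X_k(t)$ in the basis $1,\sigma_j,\sigma_k,\sigma_j\sigma_k$. This shows that
$$\mu\{T_j\le t,T_k\le t\}=\omega_{jk}\,\mathbb E\big[\mathbb I_{\mathcal G}\,\sigma_j\sigma_kX_j(t)X_k(t)\big].$$
So (6) equals $\omega_{jk}\kappa_{jk}$ for a number $\kappa_{jk}$ that does not depend on $\omega$.

Removing $\mathbb I_{\mathcal G}$ changes the last expectation by at most $C\epsilon^2$ and turns it into $\mathbb E[h_j(t)h_k(t)]$, where
$$h_l(t)=\mathbb E[\sigma_lX_l(t)\mid Y]=\min\big\{\mathbb P(T_l\in I,\,T_l\le t\mid Y),\ \mathbb P(T_l\in I,\,T_l>t\mid Y)\big\}.$$
This function is nonnegative. For $t\in I$ it is at least $c\operatorname{dist}(t,\partial I)$ when $|Y_l|\le2$. By Chebyshev's inequality, $\mathbb P(|Y_j|\le2,|Y_k|\le2)\ge1/2$. By (5), every pair assigned to $J$ therefore has $|\kappa_{jk}|\ge c\delta-C\epsilon^2\delta$. Fix $\epsilon$ so small that this is at least $c\delta/2$.

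*Step 4: conclusion.* Put $\omega_{jk}=M_{jk}/\kappa_{jk}$ for pairs assigned to $J$, and $\omega_{jk}=0$ for the others. Then $\|\omega\|_2\le C\sqrt d\,\|M\|_2$. If $\sqrt d\,\|M\|_2$ is below a small constant, Step 2 gives $|\mu^s-\mu|\le P/4$.

Carry out this construction for both windows and add both perturbations to $P$. By Lemma 2 the result is an equivalent model with latent correlations $\psi_P+M$. Its density with respect to $P$ lies in $[1/2,3/2]$. ∎

### A.3 Proof of Theorem 1(ii)

*Step 1: two variance bounds under $P$.* Fix $t$ and put $V=X(t)-\theta(t)$. For every vector $u$ and every symmetric matrix $H$ with zero diagonal, we claim that
$$\operatorname{var}(u^\top V)\le C|u|^2,\qquad\operatorname{var}(V^\top HV)\le C\|H\|_F^2.\tag{8}$$

With $Y$ as above, write $V=\bar V+e$, where $\bar V=\mathbb E(V\mid Y)$. Each $\bar V_l$ is a centered, $\sqrt K$-Lipschitz function of $Y_l$. Given $Y$, the $e_l$ are independent, centered and bounded by one.

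The covariance of $Y$ is at most $K\mathbf I_d$. The Gaussian Poincaré inequality (Boucheron et al., 2013, Theorem 3.20) thus gives $\operatorname{var}g(Y)\le K\,\mathbb E|\nabla g(Y)|^2$ for smooth $g$. It follows that
$$\mathbb E(u^\top\bar V)^2\le K^2|u|^2,\qquad\mathbb E|H\bar V|^2\le K^2\|H\|_F^2,\qquad\operatorname{var}(\bar V^\top H\bar V)\le4K^2\,\mathbb E|H\bar V|^2 .$$
Conditioning on $Y$ gives $\mathbb E(u^\top e)^2\le|u|^2$, $\mathbb E(e^\top H\bar V)^2\le\mathbb E|H\bar V|^2$ and $\mathbb E(e^\top He)^2\le2\|H\|_F^2$. Together these prove (8).

Now let $P'$ be any model equivalent to $P$. By (8) and Lemma 1, under both $P$ and $P'$,
$$\mathbb E(\hat\tau-\tau)^2\le C/d.\tag{9}$$

*Step 2: removing the identified part.* Fix an array $a$. Put $\gamma_{jk}(t)=\operatorname{cov}_P(X_j(t),X_k(t))$, which is $4$-Lipschitz in $t$, and define
$$D(x,t)=\sum_{j<k}a_{jk}w_{jk}'(t)\big[(x_j-\theta_j(t))(x_k-\theta_k(t))-\gamma_{jk}(t)\big].$$
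By (2), $D(x,\cdot)$ is $C\|a\|_1$-Lipschitz on $[t_0,t_1]$. By (8), $\mathbb E_PD(X,\tau)^2\le C\|a\|_2^2$.

In the polynomial $\sum_{j<k}a_{jk}G_{jk}(x,t)-\int_{t_0}^tD(x,u)\,du$, the coefficient of $x_jx_k$ is the constant $a_{jk}w_{jk}(t_0)$. Consequently
$$\sum_{j<k}a_{jk}G_{jk}(x,t)-\int_{\hat\tau(x)}^tD(x,u)\,du$$
is a function of $x$ alone plus an affine function of $x$ with coefficients depending on $t$. The distribution of $X$ is the same under $P$ and $P'$, and so is that of each pair $(X_j,\tau)$. Therefore
$$\langle a,\psi_{P'}-\psi_P\rangle=(\mathbb E_{P'}-\mathbb E_P)\int_{\hat\tau}^\tau D(X,u)\,du.\tag{10}$$

*Step 3: bounding the remainder.* The integral in (10) is at most
$$|\hat\tau-\tau|\,|D(X,\hat\tau)|+C\|a\|_1(\hat\tau-\tau)^2$$
in absolute value. The variable $D(X,\hat\tau)$ is a function of $X$, so its $L^2$ norm is the same under both models. Computed under $P$, this norm is at most $C\|a\|_2+C\|a\|_1d^{-1/2}$, by Step 2 and (9). Cauchy–Schwarz and (9) now give
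$$|\langle a,\psi_{P'}-\psi_P\rangle|\le C\big(d^{-1/2}\|a\|_2+d^{-1}\|a\|_1\big).\tag{11}$$
The right side is the support function of the compact convex set $C(d^{-1/2}B_2+d^{-1}B_\infty)$. Since $a$ is arbitrary, the inclusion follows. ∎

**Proof of Corollary 1.** Mixtures of equivalent models are equivalent, so the values form an interval. Let $a$ equal $1/|A|$ on the pairs $\{j,k\}$ with $k\in A$, and zero elsewhere. Then $\|a\|_2=|A|^{-1/2}$ and $\|a\|_1=1$. The lower bound follows from Theorem 1(i) with $M$ proportional to $a$. The upper bound follows from (11) and $|A|\le d$. ∎

**Proof of Corollary 2.** Apply Theorem 1(i) with $\Sigma=\mathbf I_d$. Let $M_{jk}$ be a small positive constant when $j$ and $k$ lie in the same $A_i$, and zero otherwise. The coherent sets are then exactly the nonempty unions of the $A_i$. ∎

### A.4 A construction for one pair

Let $Q$ be the model with independent coordinates, and let $J$ be the window to which $(1,2)$ is assigned. Put $\mathbf b=\mathbb I(T_1\in J,\,T_2\in J)$ and $q_l=Q(T_l\in J)\asymp\alpha_l$.

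**Lemma 4.** *Assume Condition 1. Let $r>0$, and let $p_{12}(T_1,T_2)Q$ be a model with $p_{12}\ge\frac12+4r\mathbf b$. Let $\psi_0$ be its value of $\psi(1,2)$. For each $0<\delta\le\delta_0$ there are a function $g(T_1,T_2)$ and a number $\kappa$, with*
$$|g|\le Cr\delta\,\mathbf b\le r\mathbf b,\qquad|\kappa|\asymp r\delta\sqrt{\alpha_1\alpha_2},$$
*such that the following hold.*

*(a) The measure $(p_{12}+g)Q$ is a model with $\psi(1,2)=\psi_0+\kappa$. Its $\chi^2$ divergence from $p_{12}Q$ is at most $Cr\alpha_1\alpha_2\delta^2$.*

*(b) If $r\alpha_1\alpha_2\delta^2\Lambda\le c$, there are models $P_{u,v}$, for $|u|,|v|\le1$, in which every pair other than $(T_1,T_2)$ is independent. The pair $(T_1,T_2)$ has density $p_{12}+(u+v)g$ relative to $Q$, and $\psi(1,2)=\psi_0+(u+v)\kappa$. The model $P_{u,v}$ is equivalent to $P_{0,v}$, and the $\chi^2$ divergence of $P_{0,v}$ from $P_{0,0}$ is at most $Cv^2r\alpha_1\alpha_2\delta^2$.*

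*Proof.* Let $\mathcal E$ be the event that at most $2|J|\Lambda$ of $T_3,\dots,T_d$ lie in $J$. Since $q_l\le\alpha_l|J|$, Markov's inequality gives $Q(\mathcal E)\ge1/2$. The event $\mathcal E$ is invariant under $s$.

Let $1+\eta_l$ be the density of the distribution of $s(T_l)$ relative to that of $T_l$. Then $\eta_l$ vanishes off $J$ and has mean zero, and (4) gives $|\eta_l|\le C\delta\le1$. For $y\in\mathbb C$ put
$$R(y)=\mathbb I_{\mathcal E}\prod_{l\ge3}\big(1+y\,\eta_l(T_l)\big).$$

Fix a nonzero smooth function $\beta$ supported in $I$, and put $\beta_s=\beta\circ s^{-1}$. Define
$$f=e^{\alpha_1T_1+\alpha_2T_2}\beta'(T_1)\beta'(T_2),\qquad f_s=e^{\alpha_1T_1+\alpha_2T_2}\beta_s'(T_1)\beta_s'(T_2).$$
Scale $\beta$ by a constant so that $|f|,|f_s|\le\mathbf b$. By (4), $|f_s-f|\le C\delta\mathbf b$.

The measure $\mu=rfR(0)Q$ is a product whose first two factors are proportional to $\beta'(t)\,dt$. It is therefore local, and $\mu^s=rf_sR(1)Q$. Put
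$$\nu=\mu^s-\mu,\qquad g=rQ(\mathcal E)(f_s-f).$$
The measures $\nu$ and $gQ$ have the same $(1,2)$ marginal. All their other two-dimensional marginals vanish, because $\int\beta'=\int\beta_s'=0$.

Let $\kappa$ be the value of (6) for the pair $(1,2)$. Since $\mu\{T_1\le t,T_2\le t\}=rQ(\mathcal E)\alpha_1\alpha_2\beta(t)^2$, (5) gives the stated size of $\kappa$. Finally, $\mathbb E_Q(g^2/p_{12})\le Cr\delta^2q_1q_2$. This proves (a).

For (b) we need a base model that dominates $\nu$ and creates no further pairwise dependence. Put $\tilde R(y)=R(y)+R(-y)-2R(0)$ and $y_0=4\sqrt{rq_1q_2}$. Define the real function
$$p=p_{12}+r\,\mathbf b\,\tilde R(1)+\tfrac1{16}\tilde R(\mathrm iy_0).$$

The expansion of $\tilde R(y)$ contains only the terms $2\,\mathbb I_{\mathcal E}\,y^{|A|}\prod_{l\in A}\eta_l(T_l)$ with $|A|$ even and positive. Such a term vanishes when any $T_l$ with $l\in A$ is integrated out. Indeed, $\mathbb I_{\mathcal E}$ is constant as $T_l$ varies in $J$, and $\eta_l$ is centered and supported there.

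The last two summands of $p$ can thus affect a two-dimensional marginal only for a pair $l,l'\ge3$. Their total contribution to that marginal is
$$2\,\eta_l(T_l)\,\eta_{l'}(T_{l'})\,Q(\mathcal E\mid T_l,T_{l'})\,\big(rq_1q_2-y_0^2/16\big)=0.$$
So $pQ$ and $p_{12}Q$ have the same two-dimensional marginals.

On $\mathcal E$, the assumption in (b) gives
$$|R(\pm\mathrm iy_0)|\le\exp\Big(\tfrac12y_0^2\sum_{l\ge3}\eta_l(T_l)^2\Big)\le\exp(Cr\alpha_1\alpha_2\delta^2\Lambda)\le2.$$
Hence $\tilde R(\mathrm iy_0)\ge-6$. Also $R(\pm1)\ge0$, so $\tilde R(1)\ge R(1)-2$. It follows that
$$p\ge\tfrac18+r\mathbf b\,(R(1)+2).$$
Since $|\nu|\le r\mathbf b(R(1)+1)Q$ and $|g|\le r\mathbf b$, the measures
$$P_{u,v}=pQ+u\nu+v\,gQ$$
are nonnegative. They have the stated marginals, and Lemma 2 shows that $P_{u,v}$ is equivalent to $P_{0,v}$. The divergence bound follows as in (a), using $p\ge2r\mathbf b$. ∎

### A.5 Proofs of Theorems 2 and 3

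**Upper bounds.** Put $\Gamma(x)=(x_1+\alpha_1)(x_2+\alpha_2)/\sqrt{\alpha_1\alpha_2}$. By (2), $|G_{12}|+|\partial_tG_{12}|\le C\Gamma$ on $[t_0,t_1]$. Expanding the square gives
$$\mathbb E\,\Gamma(X)^2\le C\left(1+\frac{\mathbb P(X_1=X_2=1)}{\alpha_1\alpha_2}\right).\tag{12}$$
On $\mathcal P_K$, Lemma 1 gives $\mathbb E(\hat\tau-\tau)^2\le C/\Lambda$. By Cauchy–Schwarz,
$$\mathbb E|\tilde\psi_n-\hat\psi_n|\le C\sqrt{\mathbb E\Gamma^2/\Lambda},\qquad\mathbb E|\hat\psi_n-\psi(1,2)|\le C\sqrt{\mathbb E\Gamma^2/n}.\tag{13}$$

In every model $\mathbb P(X_1=X_2=1)\le C\alpha_1$, so $\mathbb E\Gamma^2\le C/\alpha_2$. Also $|\psi(1,2)|\le C\,\mathbb E\Gamma\le C\sqrt{\alpha_1/\alpha_2}$. These estimates prove the upper bounds in Theorem 2.

If $Z_1$ and $Z_2$ are independent, (12) gives $\mathbb E\Gamma^2\le C$, and (13) gives the first claim of Theorem 3(i). The summands of $\hat\psi_n$ then have mean zero and variance one. They are bounded by $C(\alpha_1\alpha_2)^{-1/2}=o(\sqrt n)$, so Lindeberg's theorem gives the second claim. ∎

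**Lower bounds in Theorem 2.** Couple the events $\{T_1\in J\}$ and $\{T_2\in J\}$ so that one contains the other. Given the two indicators, draw $T_1$ and $T_2$ independently from their conditional marginal distributions. The resulting density relative to $Q$ equals $1/\max(q_1,q_2)$ on $J^2$.

Let $p_{12}$ be the average of this density and $1$. Lemma 4 applies with $r=1/(8\max(q_1,q_2))\asymp1/\alpha_2$, so that
$$r\alpha_1\alpha_2\asymp\alpha_1,\qquad|\kappa|\asymp\delta\sqrt{\alpha_1/\alpha_2}.$$

First take $\delta=c\min\{1,(\alpha_1\Lambda)^{-1/2}\}$. The models $P_{0,0}$ and $P_{1,0}$ are equivalent, and their values of $\psi(1,2)$ differ by $\kappa$. For every $n$, any estimator has risk at least $|\kappa|/2$ under one of them. This is the required bound with $\Lambda$ in place of $\min(n,\Lambda)$.

Next take $\delta=c\min\{1,(\alpha_1n)^{-1/2}\}$ and use the two models in Lemma 4(a). Their divergence is at most $C/n$, so the $\chi^2$ divergence between $n$ copies of $(T,\tau)$ is bounded. Two distributions with bounded $\chi^2$ divergence cannot be distinguished with arbitrarily small error. Hence every estimator has risk at least $c|\kappa|$ under one of them (Tsybakov, 2009, Theorem 2.2). This is the required bound with $n$, and it remains valid when the $\tau_i$ are observed.

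In all four models every pair other than $(1,2)$ is independent, so all four belong to $\mathcal P_K$. Taking the larger of the two bounds completes the proof. ∎

**Proof of Theorem 3(ii).** Apply Lemma 4(b) with $p_{12}=1$, $r=1/8$ and $\delta=c\min\{1,(\alpha_1\alpha_2\Lambda)^{-1/2}\}$. Then $\psi_0=0$ and
$$\sqrt n\,|\kappa|\asymp\min\big\{\sqrt{n\alpha_1\alpha_2},\ \sqrt{n/\Lambda}\big\}.$$
Choose $0<h<\liminf\sqrt n|\kappa|$. Any $h>0$ is allowed if $n/\Lambda\to\infty$. For large $n$, the number $v=h/(\kappa\sqrt n)$ lies in $[-1,1]$. Put
$$P_n=P_{0,0},\qquad P_n'=P_{-v,v},\qquad\bar P_n=P_{0,v}.$$
The coordinates are pairwise independent under $P_n$ and $P_n'$, and $P_n'$ is equivalent to $\bar P_n$.

The divergence of $\bar P_n$ from $P_n$ is at most $Ch^2/n$, so it is bounded for $n$ copies of $(T,\tau)$. By Cauchy–Schwarz, events whose probability tends to zero under $P_n$ also have probability tending to zero under $\bar P_n$. Hence $S_n-\sqrt n\,\hat\psi_n\to0$ in probability under $\bar P_n$.

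Under $\bar P_n$ the summands of $\hat\psi_n$ have mean $v\kappa=h/\sqrt n$. The density of $(T_1,T_2)$ relative to $Q$ is $1+vg$, and
$$|vg|\le Ch\,(n\alpha_1\alpha_2)^{-1/2}\to0.$$
The variance of the summands therefore tends to one. They are uniformly $o(\sqrt n)$, so Lindeberg's theorem gives $\sqrt n\,\hat\psi_n\xrightarrow{d}\mathcal N(h,1)$.

Thus $S_n\xrightarrow{d}\mathcal N(h,1)$ under $\bar P_n$. Since $S_n$ depends only on the binary data, it has the same distribution under $P_n'$. ∎
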